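# Rate-optimal bootstrap for sample quantiles of discrete data

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider discrete data whose support has no accumulation point. Jentsch and Leucht (2016) proved that non-centered $m$-out-of-$n$ bootstraps consistently estimate the joint law of finitely many sample quantiles, and they left the choice of $m$ open. We determine how accurately this law can be estimated. For i.i.d. data whose distribution function has a plateau at the lower or upper quartile, resampling $m\to\infty$ observations gives an error of exact order $m^{-1/2}+(m/n)^{1/2}$ for that quartile. This is at best $n^{-1/4}$, and blocks do not help. We then propose an anchored bootstrap. It is consistent in total variation, with and without centering, whenever the $\tau$-dependence coefficients are summable. Rates are obtained on classes with separated support points, quantile levels separated from the other values of the distribution function, and a uniformly nonsingular long-run covariance matrix. When tuned to the decay of the coefficients, the method has error of order $(\log n/n)^{1/2}$ under geometric decay and $n^{-\min\{(a-1)/(a+1),\,(2a-1)/(4a)\}}$ if $\tau(h)=O(h^{-a})$, $a>1$. For two or more levels, these are the exact minimax orders.

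**Keywords** Count processes · $m$-Out-of-$n$ bootstrap · Minimax rate · Normal approximation · $\tau$-Dependence

## 1 Introduction

The bootstrap of Efron (1979) and its block versions apply to sample quantiles when the data have a positive density near the quantile of interest. Their accuracy in that case has been studied in detail; see Kuffner et al. (2017) for time series. Discrete data pose a different problem. Let $F$ be the marginal cumulative distribution function (cdf) of $X_1,\dots,X_n$, let $\widehat F_n$ be the empirical cdf, and write

$$Q_p=F^{-1}(p)=\inf\{x:F(x)\ge p\},\qquad \widehat Q_p=\widehat F_n^{-1}(p).$$

If $F$ has a plateau at height $p$, then $\widehat Q_p$ keeps moving between the two ends of the plateau.

Jentsch and Leucht (2016), hereafter JL, showed that Efron's bootstrap can fail in this situation. Their Theorems 8 and 9 establish consistency of $m$-out-of-$n$ bootstraps for the joint law of several sample quantiles, for i.i.d. data and for $\tau$-dependent series with $\sum_h h\tau(h)<\infty$. These theorems give no rate, and they fail if the quantiles are centered in the usual way. The optimal choice of $m$ is left open in Remark 13 of that paper.

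*Toy example: a biased coin* Let the data be i.i.d. with $P(X_t=0)=1/4=1-P(X_t=1)$. Then

$$P(\widehat Q_{1/4}=0)=P(\mathrm{Bin}(n,1/4)\ge n/4).$$

The $m$-out-of-$n$ bootstrap reports $P^*(\mathrm{Bin}(m,\widehat F_n(0))\ge m/4)$. Estimating the success probability costs $(m/n)^{1/2}$, and changing the sample size costs $m^{-1/2}$. Both costs can be avoided. Once the plateau at $1/4$ has been detected, the required probability is known exactly.

We first show that the two costs in this example give the exact order of the error. We then construct a bootstrap that locates the plateaus and simulates only the choice between their endpoints. It needs only $\sum_h\tau(h)<\infty$, and it allows centering. Our main result, Theorem 7, shows that under separation and nonsingularity conditions it attains the minimax rate for the finite-sample law of two or more sample quantiles. We know of no earlier rates or lower bounds for this problem.

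Other work on discrete quantiles changes the target or the task. Ma et al. (2011) and Chen et al. (to appear) study interpolated quantiles, and Chernozhukov et al. (2020) invert confidence bands for $F$. Closest to our first step is the procedure of Chen and Lazar (2010), which decides whether there is a plateau at level $p$. Repairing a bootstrap by a preliminary test is also an established idea; see Andrews (2000). Our covariance estimator builds on the flat-top window of Politis and Romano (1995) and on thresholding for quadratic functionals (Cai and Low 2005). The Berry–Esseen theorems of Tikhomirov (1980) and Jirak (2016, 2026) rest on other dependence conditions, so we prove the normal approximation that we need.

Section 2 contains the setup, the procedures and the results, and Sect. 3 concludes. The proofs are in the Appendix.

## 2 Bootstrapping sample quantiles

### 2.1 General setup

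Throughout, $(X_t)_{t\in\mathbb Z}$ is strictly stationary, its marginal support $V\subset\mathbb R$ has no accumulation point, and $\mathcal F_t=\sigma(X_s,s\le t)$. Like JL, we use the coefficients of Dedecker and Prieur (2005).

**Definition 1** For integrable $X_0$ and $h\ge1$, let

$$\tau(h)=\sup_T\frac1{|T|}E\sup_f\big|E\big(f((X_t)_{t\in T})\mid\mathcal F_0\big)-Ef((X_t)_{t\in T})\big|.$$

Here $T$ runs through the finite nonempty subsets of $\{h,h+1,\dots\}$, and $f$ through the functions that are 1-Lipschitz for the $\ell^1$-norm.

Fix levels $0<p_1<\dots<p_d<1$, and put $Q=(Q_{p_i})_{i\le d}$ and $\widehat Q=(\widehat Q_{p_i})_{i\le d}$. Define

$$q_i^-=Q_{p_i},\qquad q_i^+=\inf\{x:F(x)>p_i\},\qquad I=\{i:q_i^-<q_i^+\}.$$

We call $p_i$ *critical* if $i\in I$, which is equivalent to $F(q_i^-)=p_i$. Since $V$ has no accumulation point, the separation

$$\delta(F)=\inf\{|F(x)-p_i|:x\in\mathbb R,\ i\le d,\ F(x)\ne p_i\}$$

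is positive. Further, let

$$Y_t=\big(1(X_t\le q_i^-)-p_i\big)_{i\in I},\qquad S_n=\sum_{t=1}^nY_t,\qquad W=\sum_{h\in\mathbb Z}EY_0Y_h^\top .$$

We write $\mathcal L$ for a law and $\mathcal L^*$ for a law conditional on the data. The supremum distance between joint cdfs is $d_{KS}$. It is bounded by the total variation distance $d_{TV}$.

### 2.2 Accuracy of the $m$-out-of-$n$ bootstrap

Let $1\le l\le m\le n$ be nonrandom. Draw $\lceil m/l\rceil$ blocks independently and uniformly from the $n-l+1$ blocks of $l$ consecutive observations. Concatenate them, keep the first $m$ values, and let $\widehat Q^*_{m,l}$ be their vector of sample quantiles. These are the procedures of JL, and $l=1$ gives i.i.d. resampling.

**Theorem 2** (Error of the $m$-out-of-$n$ bootstrap) *Let the data be i.i.d., and let $p\in\{p_1,\dots,p_d\}$ be critical. There are constants $c,C,m_0>0$, depending only on $F$ and the levels, with the following properties.*

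(i) *For all $1\le l\le m\le n$,*
$$E\,d_{KS}\big(\mathcal L^*(\widehat Q^*_{m,l}),\mathcal L(\widehat Q)\big)\ge c(m/n)^{1/2}.$$

(ii) *Suppose that $p=j_1/j_2$ for integers with $3\nmid j_1+j_2$. For $m\ge m_0$, the bound in (i) improves to $c\{m^{-1/2}+(m/n)^{1/2}\}$.*

(iii) *For all $1\le m\le n$,*
$$E\,d_{TV}\big(\mathcal L^*(\widehat Q^*_{m,1}),\mathcal L(\widehat Q)\big)\le C\{m^{-1/2}+(m/n)^{1/2}\}.$$

*Remark 3* Part (i) shows that $m=o(n)$ is necessary for consistency. The condition in (ii) holds, for example, for $p=1/4,\,3/4,\,1/10,\,9/10$. It prevents the lattice and skewness terms from cancelling, as they do for the median with odd $m$. Under this condition, the optimal choice for estimating the law is $m\asymp n^{1/2}$, with error of order $n^{-1/4}$. The choice $m=n^{2/3}$, which JL suggested on the basis of simulated coverage rates, gives order $n^{-1/6}$.

### 2.3 The anchored bootstrap

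- Step 1. Choose $0<\kappa<\min(p_1,1-p_d)$. Set $\widehat q_i^{\,\pm}=\widehat F_n^{-1}(p_i\pm\kappa)$ and $\widehat I=\{i:\widehat q_i^{\,-}<\widehat q_i^{\,+}\}$.
- Step 2. Draw a vector $(Z_i^*)_{i\in\widehat I}$ as specified below.
- Step 3. Set $Q_i^*=\widehat q_i^{\,+}$ if $i\in\widehat I$ and $Z_i^*<0$. Otherwise set $Q_i^*=\widehat q_i^{\,-}$.

The centered version uses $\widehat q^{\,-}=(\widehat q_i^{\,-})_{i\le d}$ as its center. We measure the errors of both versions by

$$\mathcal E_n=\max\Big\{d_{TV}\big(\mathcal L^*(Q^*),\mathcal L(\widehat Q)\big),\ d_{TV}\big(\mathcal L^*(Q^*-\widehat q^{\,-}),\mathcal L(\widehat Q-Q)\big)\Big\}.$$

#### 2.3.1 Independent data

Take $Z_i^*=\sum_{t=1}^n\{1(U_t^*\le p_i)-p_i\}$, where the $U_t^*$ are i.i.d. uniform on $(0,1)$.

**Theorem 4** (Independent data) *If the data are i.i.d. and $\kappa\le\delta(F)/2$, then $E\mathcal E_n\le16d\,e^{-2n\kappa^2}$. In particular, $\kappa=n^{-1/4}$ gives $E\mathcal E_n=O(e^{-2\sqrt n})$ for every fixed $F$.*

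#### 2.3.2 Time series

For dependent data, Step 2 is a Gaussian bootstrap. Let $\widehat Y_t=(1(X_t\le\widehat q_i^{\,-})-p_i)_{i\in\widehat I}$ and $B_{L,j}=\sum_{t=(j-1)L+1}^{jL}\widehat Y_t$. Choose $l_0\ge1$ and $1\le l_1\le n/8$.

For $L\le l_0$, let $\psi_L$ be the identity. For $L>l_0$, let $\psi_L$ map each coordinate $z$ to $\mathrm{sign}(z)(|z|-M_L)_+$, where $M_L=L^{3/2}/l_0$. With $N_L=\lfloor n/L\rfloor-3$, define

$$\widehat D_0=\frac1{n-1}\sum_{t=1}^{n-1}\widehat Y_t\big(\tfrac12\widehat Y_t+\widehat Y_{t+1}\big)^\top,\qquad 
\widehat D_L=\frac1{LN_L}\sum_{j=1}^{N_L}\psi_L(B_{L,j})\big(B_{L,j+2}+\tfrac12B_{L,j+3}\big)^\top,$$

$$\widehat W=\widehat D_0+\widehat D_0^\top+\sum_{L\le l_1}(\widehat D_L+\widehat D_L^\top).\tag{1}$$

Sums over $L$ always run through $1,2,4,8,\dots$. Obtain $\widehat W_+$ by replacing the negative eigenvalues of $\widehat W$ by zero, and draw $Z^*\sim\mathcal N(0,\widehat W_+)$.

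**Theorem 5** (Consistency with and without centering) *Suppose that $\sum_h\tau(h)<\infty$. If $\kappa\to0$, $\sqrt n\kappa\to\infty$, $l_0,l_1\to\infty$ and $l_1=o(\sqrt n)$, then $E\mathcal E_n\to0$.*

This theorem makes no assumption on $W$.

### 2.4 Minimax rates

For constants $K>0$, $a>1$ and $\rho\in(0,1)$, we consider two types of decay.

**(P)** $\theta(h)=Kh^{-a}$. Here we set
$$r_n=n^{-\min\{\frac{a-1}{a+1},\,\frac{2a-1}{4a}\}},\qquad l_0=nr_n^2,\qquad l_1=n^{1/(a+1)}.$$

**(G)** $\theta(h)=K\rho^h$. Here we set
$$r_n=(\log n/n)^{1/2},\qquad l_0=l_1=\log n/\log(1/\rho).$$

**Definition 6** The class $\mathcal P=\mathcal P(\theta,\lambda,\delta)$ consists of all stationary integrable processes for which distinct points of $V$ are at least 1 apart, $\tau(h)\le\theta(h)$ for all $h\ge1$, $\delta(F)\ge\delta$, and all eigenvalues of $W$ are at least $\lambda$. The last condition is void if $I=\emptyset$.

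Let $\lambda_0>0$ be the smallest eigenvalue of $W_0=(p_i\wedge p_j-p_ip_j)_{i,j\le d}$. Let $\delta_0=\min_{0\le i\le d}(p_{i+1}-p_i)$, where $p_0=0$ and $p_{d+1}=1$. The minimax risk is

$$\mathcal R_n=\inf_{\widehat\mu}\sup_{\mathcal P}E\,d_{KS}\big(\widehat\mu,\mathcal L(\widehat Q)\big),$$

where $\widehat\mu$ ranges over all estimators based on $X_1,\dots,X_n$.

**Theorem 7** (Optimality of the anchored bootstrap) *Assume (P) or (G), with the stated choices of $l_0$ and $l_1$. Let $0<\lambda\le\lambda_0$ and $0<\delta=\delta_n\le\delta_0$. There are $c,C,n_0>0$, depending only on $\theta$, $\lambda$ and the levels, such that the following statements hold for $n\ge n_0$.*

(i) *If $\kappa\le\delta/2$, then $\sup_{\mathcal P}E\mathcal E_n\le C\{r_n+(n\kappa^2)^{-1}\}$.*

(ii) *If $d\ge2$, then $\mathcal R_n\ge cr_n$.*

(iii) *If $\delta\le2n^{-1/4}$, then $\sup_{\mathcal P}E\,d_{KS}(\mathcal L^*(\widehat Q^*_{m,l}),\mathcal L(\widehat Q))\ge cn^{-1/4}$ for all $1\le l\le m\le n$.*

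*In particular, if $d\ge2$ and $\delta\ge2n^{-1/4}$, then $\mathcal R_n\asymp r_n$, and the anchored bootstrap with $\kappa=n^{-1/4}$ attains this order. Moreover, for every $d\ge1$, we have $\mathcal R_n\to0$ if and only if $\sqrt n\,\delta_n\to\infty$.*

*Remark 8* The exponent in (P) changes form at $a=(5+\sqrt{17})/4$. It exceeds $1/4$ when $a>5/3$. It exceeds $1/3$ when $a>2$, which is the range covered by the dependence condition of JL. Thresholding is active only for $a>2$. Case (G) is the relevant one for the INAR and INGARCH models considered by JL. By Theorem 5, tuning the procedure to a wrong value of $a$ or $\rho$ does not affect its consistency.

## 3 Conclusion

Reducing the resample size restores consistency for discrete quantiles, but it limits the accuracy. Locating the plateaus first removes this limit, permits centering and weakens the dependence condition. Table 1 summarizes the rates.

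**Table 1** Expected error in estimating the law of $\widehat Q$

| Method | Setting | Error |
|---|---|---|
| $m$-out-of-$n$, best $m\to\infty$ and $l$ | i.i.d., level as in Theorem 2(ii) | $\asymp n^{-1/4}$ |
| Anchored, Sect. 2.3.1 | i.i.d., fixed $F$ | $O(e^{-2\sqrt n})$ |
| Anchored, Sect. 2.3.2 | $\sum_h\tau(h)<\infty$ | $o(1)$ |
| Anchored, Sect. 2.3.2 | worst case over $\mathcal P$, $\delta\ge2n^{-1/4}$ | $O(r_n)$ |
| Any estimator | worst case over $\mathcal P$, $d\ge2$ | $\ge cr_n$ |

We have not determined the minimax rate for a single level or for singular $W$. Adaptation to an unknown decay rate is also not treated here.

## Appendix: Proofs and auxiliary results

The constants $c,C>0$ may change from line to line. In statements about $\mathcal P$ they depend only on $\theta$, $\lambda$ and the levels. For vectors and matrices, $|\cdot|$ is the Euclidean norm. Let $Z\sim\mathcal N(0,W)$. For $z\in\mathbb R^I$, let $\mathsf q(z)\in\mathbb R^d$ have $i$th coordinate $q_i^+$ if $i\in I$ and $z_i<0$, and $q_i^-$ otherwise.

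We use the following theorem of Bentkus (2005). If $\xi_j$ are independent centered vectors of dimension at most $d$ whose sum has invertible covariance $\Sigma$, then

$$\sup_{A\text{ convex}}\Big|P\Big(\sum_j\xi_j\in A\Big)-\mathcal N(0,\Sigma)(A)\Big|\le C_d\sum_jE|\Sigma^{-1/2}\xi_j|^3.\tag{2}$$

### Proofs of the main results

*Proof of Theorem 2* Let $\beta_t=1(X_t\le Q_p)$, and let $w_t$ count the occurrences of index $t$ in the resample. The vector $w$ is independent of the data, and $\sum_tw_t=m$. Put

$$f_w=1\Big(\sum_tw_t\beta_t\ge mp\Big),\qquad\Psi=E^*f_w,\qquad\pi_m=P(\mathrm{Bin}(m,p)\ge mp).$$

The distance in (i) is at least $|\Psi-\pi_n|$.

Each $w_t$ is a sum of independent Bernoulli variables, and $Ew_t\le4m/n$. Indeed, $Ew_t\le m/(n-l+1)$ settles the case $l\le n/2$, and $w_t\le2$ otherwise. Hence

$$E\sum_tw_t(w_t-1)\le4m^2/n,\qquad E\sum_tw_t^3\le Cm.\tag{3}$$

(i) We first bound the variance of $\Psi$ by an elementary form of the revealment argument of Schramm and Steif (2010). Expand $f_w$ in the orthonormal basis of products $\prod_{t\in T}(\beta_t-p)/\sqrt{p(1-p)}$. For $T\ne\emptyset$, the coefficient $\widehat f_w(T)$ vanishes unless $w_t\ge1$ for all $t\in T$. By Cauchy–Schwarz, $(E\widehat f_w(T))^2\le(4m/n)E\widehat f_w(T)^2$. Summing over $T\neq\emptyset$ gives $\mathrm{var}(\Psi)\le m/n$.

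Next let $c_t=\mathrm{cov}(f_w,\beta_t\mid w)$. Monotonicity gives $c_t\ge0$, and Bessel's inequality gives $\sum_tc_t^2\le1$. By the Marcinkiewicz–Zygmund inequality,

$$\sum_tw_tc_t=\tfrac12E\Big(\Big|\sum_tw_t(\beta_t-p)\Big|\ \Big|\ w\Big)\ge c|w|\ge c\sqrt m.$$

For any $M>0$, splitting the sum at $w_t=M$ gives $\sum_tw_tc_t\le M\sum_tc_t+(M^{-1}\sum_tw_t^3)^{1/2}$. Take expectations, use (3), and fix a large $M$. This yields $\mathrm{cov}(\Psi,\sum_t\beta_t)=E\sum_tc_t\ge c\sqrt m$.

By Hölder's inequality, this covariance is at most $C\sqrt n\,\|\Psi-E\Psi\|_1^{1/2}\|\Psi-E\Psi\|_2^{1/2}$. Therefore

$$E|\Psi-\pi_n|\ge\tfrac12\|\Psi-E\Psi\|_1\ge c(m/n)^{1/2}.$$

(ii) For later use, let the $\beta_t$ have any success probability $p'\in[p/2,p]$. We claim that

$$|E\Psi-P(\mathrm{Bin}(m,p')\ge mp)|\le Cm/n.\tag{4}$$

Condition on $w$. Let $s=\#\{t:w_t=1\}$ and $D=\sum_tw_t(w_t-1)$, so that $D\ge m-s$. Put $g(j)=P(\mathrm{Bin}(s,p')+j\ge mp)$. The two probabilities to be compared are $Eg(J)$ and $Eg(J')$, where $J=\sum_{w_t\ge2}w_t\beta_t$ and $J'\sim\mathrm{Bin}(m-s,p')$. These variables have a common mean $\mu$ and variances at most $D$.

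Suppose that $s\ge m/2$. Fourier inversion bounds the second differences of $g$ by $C\int|u|e^{-csu^2}du\le C/m$. With $j_0=\lfloor\mu\rfloor$, the function $g$ therefore differs from the line through its values at $j_0$ and $j_0+1$ by at most $C(j-j_0)(j-j_0-1)/m$. Hence $|Eg(J)-Eg(J')|\le CD/m$. This bound is trivial if $s<m/2$. Now (3) gives (4).

Let $\sigma_m^2=mp(1-p)$ and $z=(j+\frac12-mp)/\sigma_m$. The lattice expansion of Esseen (1945) states that, uniformly in integers $j$,

$$P(\mathrm{Bin}(m,p)\le j)=\Phi(z)+\frac{1-2p}{6\sigma_m}(1-z^2)\Phi'(z)+o(m^{-1/2}).$$

Taking $j=\lceil mp\rceil-1$ gives

$$\pi_m=\frac12+\frac{(1+p)/3-(\lceil mp\rceil-mp)}{\sqrt{2\pi}\,\sigma_m}+o(m^{-1/2}).$$

Under the arithmetic condition, the numerator has modulus at least $1/(3j_2)$. With (4), we get $E|\Psi-\pi_n|\ge cm^{-1/2}-C(m/n)^{1/2}$ for $m\ge m_0$. A suitable convex combination with (i) proves (ii).

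(iii) Partition $\mathbb R$ into the points $q_i^\pm$ and the remaining open intervals. The cell counts of a sample determine which cell contains each sample quantile. The expected $\chi^2$-divergence of the empirical cell probabilities from the true ones is $O(1/n)$. By Pinsker's inequality, the corresponding multinomial laws with $m$ trials have expected total variation distance $O((m/n)^{1/2})$.

By Lemma 9 and Hoeffding's inequality, the quantile vector of a sample of size $m$ from $F$ equals $\mathsf q(S_m)$ with probability $1-O(e^{-cm})$. By (2), the law of $\mathsf q(S_m)$ is within $Cm^{-1/2}$ of $\mathcal L(\mathsf q(Z))$. The same two facts hold for sample size $n$, and the triangle inequality finishes the proof. □

*Proof of Theorem 4* On the event $E_n$ of Lemma 9, we have $\widehat q^{\,-}=Q$, $\widehat Q=\mathsf q(S_n)$ and $\mathcal L^*(Q^*)=\mathcal L(\mathsf q(S_n))$. Thus $E\mathcal E_n\le2P(E_n^c)$. Hoeffding's inequality gives $P(E_n^c)\le8d\,e^{-2n\kappa^2}$. □

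*Proof of Theorem 5* Let $\widetilde W$ be the estimator (1) computed from $Y_t$ instead of $\widehat Y_t$. The indicators defining $E_n$ are Lipschitz on $V$, so their autocovariances are summable. Chebyshev's inequality gives $P(E_n^c)\le C/(n\kappa^2)$. For $\kappa\le\delta(F)/2$, Lemma 9 then yields

$$E\mathcal E_n\le\frac C{n\kappa^2}+d_{TV}\big(\mathcal L(\mathsf q(S_n)),\mu_W\big)+E\,d_{TV}(\mu_{\widetilde W_+},\mu_W),\tag{5}$$

where $\mu_\Sigma$ is the image of $\mathcal N(0,\Sigma)$ under $\mathsf q$.

The last two terms vanish if $I=\emptyset$. Otherwise, Lemma 11 shows that $\mathsf q$ is almost surely continuous at $Z$. Since $\mathsf q$ has finite range, the second term tends to zero by Lemma 12(i), and $\Sigma\mapsto\mu_\Sigma$ is continuous at $W$. Finally, $|\widetilde W_+-W|\le|\widetilde W-W|$, so Lemma 15(i) handles the third term. □

*Proof of Theorem 7* (i) Inequality (5) holds uniformly on $\mathcal P$. Its second term is $O(r_n)$ by Theorem 14. We also have $d_{TV}(\mathcal N(0,\Sigma),\mathcal N(0,W))\le C|\Sigma-W|$. This follows from Pinsker's inequality if $|\Sigma-W|\le\lambda/2$, and it is trivial otherwise. Lemma 15(ii) now bounds the third term.

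(ii) *A family of processes.* Take a stationary random partition of $\mathbb Z$ into finite clusters. Assume that the cluster $\mathcal C_0$ containing $0$ satisfies $E|\mathcal C_0|^2<\infty$. Independently, attach i.i.d. Bernoulli$(p_1)$ labels to the integers, and let $\beta_t$ be the label of the earliest point in the cluster of $t$.

Put $X_t=(1-\beta_t)\xi_t$, where the $\xi_t$ are i.i.d., independent of everything else, and $P(\xi_t=j)=(p_{j+1}-p_j)/(1-p_1)$ for $j=1,\dots,d$. Then $F(i-1)=p_i$, all levels are critical, and $\delta(F)=\delta_0$.

Let $v_i=(1-p_i)/(1-p_1)$ and $\Gamma=p_1(1-p_1)vv^\top$. Given the partition, $Y_s$ and $Y_t$ with $s\ne t$ have covariance $\Gamma$ if they share a cluster. Different clusters are independent. Hence $W=W_0+(E|\mathcal C_0|-1)\Gamma$, and the process belongs to $\mathcal P$ as soon as $\tau\le\theta$.

Let $n\chi$ be the number of ordered pairs of distinct points of $\{1,\dots,n\}$ that share a cluster. The conditional covariance of $S_n$ is $n(W_0+\chi\Gamma)$. Its first two coordinates have correlation $\{(1+\chi)/(1+\chi+c_*)\}^{1/2}$, where $c_*>0$ depends only on $p_1,p_2$. The corresponding Gaussian quadrant probability is

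$$f(\chi)=\frac14+\frac1{2\pi}\arcsin\sqrt{\frac{1+\chi}{1+\chi+c_*}},$$

and $f(\chi)-f(0)\ge c\min(\chi,1)$.

Consider $\vartheta=P(\widehat Q_{p_1}\le0,\widehat Q_{p_2}\le1)=P(S_{n,1}\ge0,S_{n,2}\ge0)$. Apply (2) conditionally to the cluster sums. The expected sum of the cubed cluster sizes within $\{1,\dots,n\}$ is at most $nE|\mathcal C_0|^2$. Thus $|\vartheta-Ef(\chi)|\le Cn^{-1/2}E|\mathcal C_0|^2$.

Let $P_0$ be the law of the sample when all clusters are singletons, and let $P_1$ correspond to another partition. Then

$$\vartheta_1-\vartheta_0\ge cE\min(\chi,1)-Cn^{-1/2}E|\mathcal C_0|^2.\tag{6}$$

If both processes belong to $\mathcal P$, Le Cam's two-point argument gives

$$\mathcal R_n\ge\tfrac12|\vartheta_1-\vartheta_0|\{1-d_{TV}(P_0,P_1)\}.\tag{7}$$

We use two partitions. In both, $\epsilon>0$ is a small constant and $n$ is large.

*First partition: weak links.* Let $L=\lfloor n^{1/(2a)}\rfloor$ under (P), and $L=\lfloor\log n/(4\log(1/\rho))\rfloor$ under (G). Put $\eta=\epsilon\sqrt{L/n}$. Independently for each $t$, with probability $\eta$ link $t$ to a uniformly chosen point of $\{t-L,\dots,t-1\}$. The clusters are the components of the resulting forest.

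The subtree spanned by $0$ and two points of $\mathcal C_0$ consists of three edge-disjoint paths, possibly empty. There are at most $(e+1)^2(2L)^e$ such configurations with $e$ edges, and each is present with probability at most $(\eta/L)^e$. Hence $E|\mathcal C_0|^2\le C$.

Moreover, $n\chi$ is at least twice a $\mathrm{Bin}(n-L,\eta)$ variable, so $P(\chi\ge\eta)\to1$. Since $\sqrt n\eta\to\infty$, (6) gives $\vartheta_1-\vartheta_0\ge c\eta$.

The process $(\beta_t)$ is a discrete autoregression in the sense of Jacobs and Lewis (1983). Its success probability given the past is

$$\pi_t=p_1+\frac\eta L\sum_{j=1}^L(\beta_{t-j}-p_1).$$

Let $\sigma=\|\sum_{t=1}^L(\beta_t-p_1)\|_2$. The $\beta_t-\pi_t$ are martingale differences, so $\sigma\le\sqrt L/2+\eta\sigma$. It follows that $\sigma\le\sqrt L$ and $E(\pi_t-p_1)^2\le\eta^2/L=\epsilon^2/n$. By the chain rule and convexity, the Kullback–Leibler divergence of $P_1$ from $P_0$ is at most $\epsilon^2/\{p_1(1-p_1)\}$. So $d_{TV}(P_0,P_1)\le1/2$ for small $\epsilon$.

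To bound $\tau$, start two copies from independent stationary pasts. For $t\ge1$, generate both by $\beta_t=1(U_t\le\pi_t)$, using common uniform variables $U_t$ and common $\xi_t$. The second copy is independent of the past of the first. The probability $b_t$ that the two values of $\beta_t$ differ satisfies $b_t\le2\epsilon n^{-1/2}$ for $t\ge1$, and $b_t\le\eta\max_{1\le j\le L}b_{t-j}$ for $t>L$. Therefore

$$\tau(h)\le2d\epsilon n^{-1/2}\eta^{j-1},\qquad j=\lceil h/L\rceil.$$

Under (P), we have $\theta(h)\ge Kn^{-1/2}2^{-a(j-1)}$ and $\eta\le2^{-a}$. Under (G), we have $\theta(h)\ge Kn^{-j/4}$ and $\eta\le n^{-1/4}$. In both cases $\tau\le\theta$ if $2d\epsilon\le K$. Thus (7) gives $\mathcal R_n\ge c\sqrt{L/n}$. This is of order $n^{-(2a-1)/(4a)}$ under (P) and $r_n$ under (G).

*Second partition: rare runs.* It remains to obtain the bound $n^{-(a-1)/(a+1)}$ under (P). We may assume $1<a<3$, because the first bound is larger otherwise. Let $L=\lfloor n^{1/(a+1)}\rfloor$ and $\eta=\epsilon L/n\le\epsilon L^{-a}$. Mark the integers independently with probability $\epsilon/n$. Link $t$ to $t-1$ if $(t-L,t]$ contains a mark.

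For $t\ge1$, the event $t\in\mathcal C_0$ requires marks in $\lceil t/L\rceil$ disjoint windows of length $L$. Its probability is thus at most $\eta^{\lceil t/L\rceil}$, and $E|\mathcal C_0|^2\le C(1+L^3/n)$. With probability bounded away from zero, there is a mark in $[1,n-L]$, and then $\chi\ge L(L-1)/n$. As $n^{1/4}\ll L\ll n^{1/2}$, (6) gives $\vartheta_1-\vartheta_0\ge cL^2/n$.

Given that $(-L,n]$ has no mark, the sample has law $P_0$. Hence $d_{TV}(P_0,P_1)\le2\epsilon$.

Couple two copies by using independent marks, labels and $\xi_t$ up to time $0$, and common ones afterwards. They agree at $t\ge1$ unless $t\in\mathcal C_0$ in one of them. So $\tau(h)\le2d\eta^{\lceil h/L\rceil}\le\theta(h)$ if $2d\epsilon\le K$. Now (7) gives $\mathcal R_n\ge cn^{-(a-1)/(a+1)}$.

(iii) If $m\ge\sqrt n$, apply Theorem 2(i) to $P_0$. If $m<\sqrt n$, take i.i.d. data on $\{0,1\}$ with $F(0)=p'=p_1-2n^{-1/4}$. This process belongs to $\mathcal P$, and $P(\widehat Q_{p_1}=0)\to0$. However, $P(\mathrm{Bin}(m,p')\ge mp_1)\ge c$, by (2) for large $m$ and trivially for bounded $m$. By (4), the expected error is bounded away from zero.

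For the last assertion, suppose first that $\sqrt n\delta_n\to\infty$. Then (i) with $\kappa=\delta_n/2$ gives $\mathcal R_n\to0$. Suppose instead that $\sqrt n\delta_n\le M$ along a subsequence. Take the two i.i.d. models on $\{0,1\}$ with $F(0)=p_1\pm M/\sqrt n$. Their sample laws have bounded Kullback–Leibler divergence, so their total variation distance stays away from one. The probabilities $P(\widehat Q_{p_1}=0)$ have different limits. Inequality (7) for this functional shows that $\mathcal R_n\not\to0$. □

### Auxiliary results

**Lemma 9** (Anchoring) *Let $\kappa\le\delta(F)/2$. Let $E_n$ be the event that $|\widehat F_n(x)-F(x)|<\kappa$ and $|\widehat F_n(x-)-F(x-)|<\kappa$ for all $x\in\{q_i^\pm:i\le d\}$. On $E_n$, we have $\widehat q_i^{\,\pm}=q_i^\pm$ for all $i$, and $\widehat Q=\mathsf q(S_n)$.*

*Proof* By the definition of $\delta(F)$,

$$F(q_i^--)\le p_i-2\kappa,\quad F(q_i^-)\ge p_i,\quad F(q_i^+-)\le p_i,\quad F(q_i^+)\ge p_i+2\kappa.$$

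This gives $\widehat q_i^{\,\pm}=q_i^\pm$ on $E_n$. By monotonicity, $\widehat Q_{p_i}\in[q_i^-,q_i^+]\cap V=\{q_i^-,q_i^+\}$. For $i\in I$, it equals $q_i^-$ exactly when $S_{n,i}\ge0$. □

From now on, $I\ne\emptyset$, and $\theta\ge\tau$ is positive, nonincreasing and summable. For Theorem 5, take $\theta(h)=\tau(h)+2^{-h}$.

The vector $Y_t$ is a Lipschitz function of $X_t\in V$, uniformly on $\mathcal P$. The coupling theorem of Dedecker and Prieur (2004), recalled in Remark 5 of JL, therefore gives the following. For finite $T\subset[s+h,\infty)$, there is a copy $(\widetilde Y_t)_{t\in T}$ of $(Y_t)_{t\in T}$, independent of $\mathcal F_s$, with

$$\sum_{t\in T}E|Y_t-\widetilde Y_t|\le C|T|\theta(h).\tag{8}$$

Let $A$ be bounded and $\mathcal F_s$-measurable. If $G$ is a function of $(Y_t)_{t\in T}$ that is $\Lambda$-Lipschitz in each argument, then

$$|E(AG)-EA\,EG|\le C\|A\|_\infty\Lambda|T|\theta(h).\tag{9}$$

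**Lemma 10** (Cumulants) *For $r\ge2$ and $b\ge1$,*
$$|\mathrm{cum}_r(u^\top S_b)|\le C_r|u|^r\,b\sum_{h=1}^bh^{r-2}\theta(h).$$

*Proof* We use the largest-gap argument of Doukhan and Louhichi (1999). There are $O(bh^{r-2})$ tuples in $\{1,\dots,b\}^r$ whose largest gap between consecutive ordered entries is $h\ge1$. Replace the variables after that gap by the copy in (8). The joint cumulant becomes zero, while each mixed moment of order $j$ changes by $O(|u|^j\theta(h))$. So the original cumulant is $O(|u|^r\theta(h))$. The constant tuples contribute $O(b|u|^r)$. □

**Lemma 11** (Positive variances) *We have $W_{ii}>0$ for every $i\in I$.*

*Proof* We use Gordin's $L^1$ martingale decomposition; compare Esseen and Janson (1985). Put $y_t=Y_{t,i}$. By (9), the series $g_t=\sum_{h\ge1}E(y_{t+h}\mid\mathcal F_t)$ converges in $L^1$. The variables $M_t=y_t+g_t-g_{t-1}$ are stationary martingale differences.

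If $W_{ii}=0$, then $E|\sum_{t=1}^nM_t|=o(\sqrt n)$. The inequality $P(\sum_{t=1}^nM_t^2>x^2)\le3x^{-1}E|\sum_{t=1}^nM_t|$ of Burkholder (1973) shows that $n^{-1}\sum_{t=1}^nM_t^2\to0$ in probability. Thus $E\min(M_1^2,1)=0$, and $M_t=0$ almost surely.

Since $y_t+p_i$ is an integer, $\zeta_t=e^{2\pi\mathrm ig_t}$ satisfies $\zeta_t=e^{2\pi\mathrm ip_it}\zeta_0$. Hence $E\zeta_0=0$ and $|E\zeta_t\overline{\zeta_0}|=1$. On the other hand, $\zeta_0$ can be approximated in $L^1$ by bounded Lipschitz functions of finitely many $X_s$. So $\tau(h)\to0$ implies $E\zeta_t\overline{\zeta_0}\to|E\zeta_0|^2=0$, a contradiction. □

In the next three proofs we write $x=|u|$ and $y_t=u^\top Y_t$. We put $e_t=e^{\mathrm iu^\top S_t}$ for $t\ge1$ and $e_t=1$ for $t\le0$, and we set

$$\phi_t=Ee_t,\qquad\gamma_t=e^{-tu^\top Wu/2},\qquad\omega(x)=\sum_{h\ge1}\min(1,hx)\theta(h).$$

Note that $|e_s-e_t|\le C|s-t|x$ and that $\omega(x)\to0$ as $x\to0$.

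**Lemma 12** (Low frequencies) (i) *$S_n/\sqrt n$ converges in distribution to $Z$.* (ii) *On $\mathcal P$, we have $\sup_{t\ge0}|\phi_t-\gamma_t|\le C\omega(x)$ for $0<x\le1$.*

*Proof* Part (i) is Theorem 20 of JL, and it also follows from the recursion below. Let $H=\lceil1/x\rceil$ and $c_h=Ey_0y_h$. For $0\le h\le H$ and $j=\max(h,1)$, write

$$e_{t-h-j}=e_{t-h-H}+\sum_{s=j}^{H-1}(e_{t-h-s}-e_{t-h-s-1}).$$

Apply (9) to each term with $G=y_{t-h}y_t$. Since $|c_h|\le Cx^2\theta(j)$, we get

$$E(e_{t-h-j}y_{t-h}y_t)=c_h\phi_{t-1}+O\Big(x^3j\theta(j)+x^3\sum_{s=j}^H\theta(s)+x^2\theta(H)\Big).\tag{10}$$

As $\theta$ is nonincreasing, these remainders sum over $h\le H$ to $O(x^2\omega(x))$.

Next, $E(e_{t-1}y_t)=\sum_{h=1}^{t-1}E\{(e_{t-h}-e_{t-h-1})y_t\}$. By (9), each term with $h>H$ is $O(x^2\theta(h))$. For $h\le H$, the variable $e_{t-h}-e_{t-h-1}-\mathrm ie_{t-2h}y_{t-h}$ is $\mathcal F_{t-h}$-measurable and of size $O(hx^2)$. Its contribution is therefore $O(hx^3\theta(h))$.

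Insert these estimates and (10) into $\phi_t-\phi_{t-1}=E\{e_{t-1}(\mathrm iy_t-y_t^2/2)\}+O(x^3)$. Since $c_0/2+\sum_{h\ge1}c_h=u^\top Wu/2$, we obtain

$$\phi_t=\gamma_1\phi_{t-1}+O\Big(x^2\omega(x)+x^2\sum_{h\ge t}\theta(h)\Big).$$

For $u=v/\sqrt n$ with fixed $v$, the errors for $t\le n$ sum to $o(1)$, which gives (i). On $\mathcal P$ we have $\gamma_1\le e^{-\lambda x^2/2}$. Iteration then bounds $|\phi_t-\gamma_t|$ by $C\omega(x)+Cx^2\sum_h\min(h,x^{-2})\theta(h)\le C\omega(x)$. □

The next proof deletes blocks to create gaps, as in Tikhomirov (1980). We average over the position of the deleted block, which keeps the coefficients of the expansion small.

**Lemma 13** (Higher frequencies) *On $\mathcal P$, for $n\ge2$, $0<x\le c$ and $t\ge Cx^{-2}\log^3n$,*
$$E|E(e_t\mid\mathcal F_0)|\le C\{n^{-1}+x^{-1}\theta(\lceil cx^{-2}\rceil)\log n\}.$$

*Proof* It suffices to bound $\phi_t^A=E(Ae_t)$ for $\mathcal F_0$-measurable $A$ with $|A|\le1$. Let $L=\lceil c_1x^{-2}\rceil$, where $c_1$ and $c$ are so small that $E|u^\top S_L|\le1/10$. By Lemma 12, for small $c$ there is an integer $t_0\le CL$ such that $|\phi_s|\le1/4$ for all $s\ge t_0$. Put

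$$R=\lceil200\log n\rceil,\qquad N=t_0+2R^2L,\qquad\varepsilon=xL\theta(L).$$

Fix $t\ge N$. For $1\le g,j\le R$, define

$$b_{gj}=t-t_0-2L\{(g-1)R+j-1\},\qquad z_{gj}=\frac{e_{b_{gj}-L}}{e_{b_{gj}}},\qquad\mu_g=\frac1R\sum_{j=1}^Rz_{gj}.$$

Let $\xi_g$ be the projection of $1-\mu_g$ onto the disc $\{|z|\le1/5\}$.

The variable $|1-\mu_g-\xi_g|=(|1-\mu_g|-1/5)_+$ depends on $R$ blocks of length $L$, separated by gaps of length $L$. It is $(x/R)$-Lipschitz in each $Y_s$. Using (8), replace these blocks by independent copies, one at a time, starting with the latest. The total change in expectation is $O(\varepsilon)$. For independent blocks, $E|1-z_{gj}|\le1/10$ and Hoeffding's inequality give $P(|1-\mu_g|>1/5)\le e^{-R/200}$. Hence

$$E|1-\mu_g-\xi_g|\le C(n^{-1}+\varepsilon).$$

Let $\Pi_0=1$ and $\Pi_g=\xi_1\cdots\xi_g$. Then $|\Pi_g|\le5^{-g}$ and $1=\sum_{g=1}^R(1-\xi_g)\Pi_{g-1}+\Pi_R$. Multiply this identity by $Ae_t$ and replace $1-\xi_g$ by $\mu_g$. This gives

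$$\phi_t^A=\sum_{g=1}^R\frac1R\sum_{j=1}^RE(Ae_{b_{gj}-L}G_{gj})+O(n^{-1}+\varepsilon),\qquad G_{gj}=\Pi_{g-1}\frac{e_t}{e_{b_{gj}}}.$$

The variable $G_{gj}$ depends on at most $CgRL$ vectors $Y_s$, all with $s>b_{gj}$. It is $Cx5^{-g}$-Lipschitz in each of them. By (9), factorizing the expectation costs $O(g5^{-g}R\varepsilon)$. Furthermore, $|EG_{1j}|\le1/4$ by the choice of $t_0$, and $|EG_{gj}|\le5^{1-g}$ for $g\ge2$. Consequently

$$|\phi_t^A|\le\tfrac12\max_{t-N\le s<t}|\phi_s^A|+C(n^{-1}+R\varepsilon).$$

For $t\ge RN$, we can iterate this inequality $R$ times. Since $RN\le Cx^{-2}\log^3n$ and $2^{-R}\le1/n$, the claim follows. □

**Theorem 14** (Normal approximation) *Let $\Delta_n=\sup_A|P(S_n\in A)-P(\sqrt nZ\in A)|$, where $A$ runs through all products of intervals. Under (P) or (G), $\sup_{\mathcal P}\Delta_n\le Cr_n$ for $n\ge2$.*

*Proof* We may assume that $n$ is large. The symbol $\lesssim$ denotes an inequality up to a constant times a fixed power of $\log n$.

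*Step 1: smoothing.* Let $\zeta$ be a symmetric random vector with $E|\zeta|<\infty$ whose characteristic function vanishes outside the unit ball. For $n^{-1/2}\le U\le1$, put $f_A(y)=P(y+\zeta/U\in A)$. We claim that

$$\Delta_n\le\frac C{U\sqrt n}+2\sup_{A\subset[-n^2,n^2]^I}|Ef_A(S_n)-Ef_A(\sqrt nZ)|.\tag{11}$$

Choose $c_0$ with $\alpha=P(|\zeta|\le c_0)\ge3/4$, and let $\nu=\mathcal L(S_n)-\mathcal L(\sqrt nZ)$. Move each face of $A$ outwards by $c_0/U$ to obtain $A^+$. The coordinates of $\sqrt nZ$ have densities bounded by $C/\sqrt n$, so

$$\int f_{A^+}\,d\nu\ge\alpha\nu(A)-\frac C{U\sqrt n}-(1-\alpha)\Delta_n.$$

Moving the faces inwards gives the analogous inequality for $-\nu$. Now take suprema over $A$. The restriction to $[-n^2,n^2]^I$ costs $O(1/n)$ by Markov's inequality. This proves (11).

For the rectangles in (11), the Fourier transform $\widehat f_A$ vanishes when $|u|>U$ and is bounded by $\prod_i\min(2n^2,2/|u_i|)$. Thus $\int|\widehat f_A|\le C\log^dn$. Let $x_n=Cn^{-1/2}\log^{3/2}n$, with $C$ so large that Lemma 13 applies with $t=n$ whenever $x_n\le x\le c$.

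*Step 2: a first bound under (P).* Lemmas 12 and 13 give, for $x_n\le U\le c$,

$$\sup_{|u|\le U}|\phi_n-\gamma_n|\le C\{\omega(x_n)+U^{2a-1}\log n\},\qquad\omega(x_n)\lesssim n^{-\min(1,a-1)/2}.\tag{12}$$

Take $U=n^{-1/(4a)}$, and put $s_n=n^{-(2a-1)/(4a)}=U^{2a-1}=(U\sqrt n)^{-1}$. Fourier inversion in (11) yields

$$\Delta_n\lesssim s_n+n^{-\min(1,a-1)/2}.\tag{13}$$

For $1<a\le2$, both terms are smaller than $r_n$ by a power of $n$. This proves the theorem in that range.

*Step 3: removing the logarithms for $a>2$.* Keep this value of $U$, and let $U_0=U\log^{-d-1}n$. Take a smooth even cutoff that equals 1 on the unit ball and 0 outside the ball of radius 2. Define $f_0$ by multiplying $\widehat f_A(u)$ by the value of this cutoff at $u/U_0$, and put $g=f_A-f_0$.

By (12) with $2U_0$ in place of $U$, the function $f_0$ contributes $O(s_n)$ to (11). The transform $\widehat g$ is supported in $\{U_0\le|u|\le U\}$, and $\int|\widehat g|\lesssim1$. Hence $Eg(\sqrt nZ)=O(1/n)$, and the Lipschitz constant of $g$ is $\lesssim1$.

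Also, $g$ is the convolution of $1_A$ with a kernel that has integral zero, $L^1$-norm $O(1)$ and first absolute moment $O(1/U_0)$. Therefore

$$|g(y)|\le C\{1+U_0\,\mathrm{dist}(y,\partial A)\}^{-1}.\tag{14}$$

It remains to bound $Eg(S_n)$. We average over shifts of the observation window, as in van der Corput's method. Let $N=\lceil CU_0^{-2}\log^3n\rceil$, with $C\ge1$ as in Lemma 13, and let $J=\lfloor n/(2N)\rfloor$. Then $J^{-1}\lesssim s_n^2$. Put $T_j=(S_{n+jN}-S_n)-S_{jN}$. By stationarity, $S_n+T_j$ has the law of $S_n$. Hence

$$|Eg(S_n)|\le\frac1JE\max_y\Big|\sum_{j=1}^Jg(y+T_j)\Big|,\tag{15}$$

where $y$ runs through the at most $(n+1)^d$ possible values of $S_n$.

The two time segments entering the $T_j$ are at least $n/2$ apart. By (8), at a cost $\lesssim n^{1-a}$ in (15), we may assume that $T_j=\widetilde S_{jN}-S_{jN}$, where $\widetilde S$ comes from an independent copy of the process. Let $\mathcal G_j$ be generated by both copies up to time $jN$. Write $g_j(y)=g(y+T_j)$ and $m_j(y)=E(g_j(y)\mid\mathcal G_{j-1})$.

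The conditional characteristic function of $T_j-T_{j-1}$ is a product of two independent factors. On the support of $\widehat g$, each has expected modulus $\lesssim s_n$ by Lemma 13. Fourier inversion gives

$$E\max_y|m_j(y)|\lesssim s_n^2.\tag{16}$$

Let $O_i$ be the largest number of the points $T_{1,i},\dots,T_{J,i}$ that lie in an interval of length $1/U_0$. The boundary of $A$ is contained in at most $2d$ hyperplanes orthogonal to the coordinate axes. So (14) gives $\max_y\sum_jg_j(y)^2\le C\sum_iO_i$.

For $j\ne j'$, let $t=|j-j'|N\le n$. Condition on one copy and apply (13) with sample size $t$. Since $t^{1/(4a)}\le1/U_0$,

$$P(|T_{j,i}-T_{j',i}|\le1/U_0)\le\frac C{U_0\sqrt t}+\Delta_t\lesssim|j-j'|^{-1/2}.$$

Counting pairs gives $EO_i^2\lesssim J^{3/2}$, and hence

$$E\max_y\sum_jg_j(y)^2\lesssim J^{3/4}.\tag{17}$$

Let $\mu=J^{-3/8}$. Because $e^{z-z^2}\le1+z$ for $|z|\le1/2$, successive conditioning shows that, for each $y$ and either sign,

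$$E\exp\Big\{\pm\mu\sum_j(g_j(y)-m_j(y))-\mu^2\sum_jg_j(y)^2\Big\}\le1.$$

By Jensen's inequality, the expected maximum of these exponents over $y$ and the sign is at most $C\log n$. Combining this with (15)–(17), we get

$$|Eg(S_n)|\lesssim\frac{\mu^{-1}+\mu J^{3/4}}J+s_n^2+n^{1-a}\lesssim s_n^{5/4}.$$

This is $o(s_n)$, uniformly in $A$. Thus $\Delta_n\le Cs_n\le Cr_n$.

*Step 4: case (G).* Take $U=c_2(\log n)^{-1/2}$. For small $c_2$, Lemma 13 gives $|\phi_n|\le C/n$ when $x_n\le x\le U$.

Now let $x\le x_n$. Choose an integer $h=O(\log n)$ with $\theta(h)\le n^{-3}$. For $s,t\ge h$ with $s+t\le n$, put $G=e_{s+t}/e_s$ and $G_1=e_{s+t}/e_{s+h}$. In terms of the bilinear covariance,

$$\phi_{s+t}-\phi_s\phi_t=\mathrm{cov}(e_s-e_{s-h},G-G_1)+\mathrm{cov}(e_{s-h},G)+\mathrm{cov}(e_s-e_{s-h},G_1).$$

The first term is $O(h^2x^2)$, and the other two are $O(n^{-2})$ by (9). Split $n$ into $\lceil n^{1/3}\rceil$ lengths $b_j\asymp n^{2/3}$. Then $|\phi_n-\prod_j\phi_{b_j}|\lesssim n^{-2/3}$.

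By Lemma 10, the cumulants of $u^\top S_b$ of orders $r\le6$ are $O(bx^r)$, so $E(u^\top S_b)^6=O(b^3x^6)$. The variance is $bu^\top Wu+O(x^2)$. For $b=b_j$ we have $bx^2\to0$, and Taylor's formula gives

$$\log\phi_b=-\frac b2u^\top Wu-\frac{\mathrm i}6E(u^\top S_b)^3+O(x^2+bx^4+b^3x^6).$$

The real cubic form $c_n(u)=-\frac16\sum_jE(u^\top S_{b_j})^3$ has coefficients of order $O(n)$. Summing over $j$ and exponentiating, we obtain

$$\phi_n=\gamma_n\{1+\mathrm ic_n(u)\}+O(n^{-3/5}).$$

This also holds for $x_n\le x\le U$, where both $\phi_n$ and the leading term are $O(1/n)$.

The function $\mathrm ic_n\gamma_n$ is the Fourier transform of a linear combination, with coefficients $O(n)$, of third derivatives of the $\mathcal N(0,nW)$ density. That combination has $L^1$-norm $O(n^{-1/2})$. Since $0\le f_A\le1$, inequality (11) gives

$$\Delta_n\le C\{(\log n/n)^{1/2}+n^{-1/2}+n^{-3/5}\log^dn\}\le Cr_n.\qquad\square$$

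**Lemma 15** (Covariance estimation) *Let $\widetilde W$ be the estimator (1) computed from $Y_t$.* (i) *Under the assumptions of Theorem 5, $E|\widetilde W-W|\to0$.* (ii) *Under (P) or (G), $\sup_{\mathcal P}E|\widetilde W-W|\le Cr_n$ for large $n$.*

*Proof* In this proof, all block sums are formed from $Y_t$. Let $w(z)=\min\{1,(2-|z|)_+\}$ and $W_{(L)}=\sum_hw(h/L)EY_0Y_h^\top$. We have

$$L^{-1}EB_{L,1}B_{L,1+j}^\top=\sum_h(1-|h/L-j|)_+\,EY_0Y_h^\top.$$

It follows that $E(\widehat D_0+\widehat D_0^\top)=W_{(1)}$. Without thresholding, it also follows that $E(\widehat D_L+\widehat D_L^\top)=W_{(2L)}-W_{(L)}$. Thresholding changes a block sum by at most $C\min(M_L,L)$. By telescoping and (9),

$$|E\widetilde W-W|\le C\sum_{h>l_1}\theta(h)+C\sum_{l_0<L\le l_1}\min(M_L,L)\theta(L).\tag{18}$$

Let $\xi_j$ be a fixed entry of $\psi_L(B_{L,j})(B_{L,j+2}+\frac12B_{L,j+3})^\top$. It is bounded by $CL^2$ and is $CL$-Lipschitz in each of $3L$ arguments. Apply (9) to the squares of its two factors, and use $E|S_L|^2\le CL$. This gives

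$$E\xi_j^2\le CL\,E|\psi_L(S_L)|^2+CL^4\theta(L).$$

For $s\ge5$, (9) also gives $|\mathrm{cov}(\xi_j,\xi_{j+s})|\le CL^4\theta((s-4)L)$. In the same way, the entries of $\widehat D_0$ have variance $O(1/n)$. Since $N_L\asymp n/L$, adding the standard deviations yields

$$E|\widetilde W-E\widetilde W|\le\frac C{\sqrt n}\Big[1+\sum_{L\le l_1}\Big\{E|\psi_L(S_L)|^2+L^3\sum_{j\ge1}\theta(jL)\Big\}^{1/2}\Big].\tag{19}$$

(i) The dyadic sum $\sum_LL\theta(L)$ is finite, so (18) tends to zero. Since $L\sum_j\theta(jL)\le C$, the bound (19) is $O(l_1/\sqrt n)=o(1)$.

(ii) Under (G), the bound (18) is $O(1/n)$, and (19) is $O(\sqrt{l_1/n})=O(r_n)$.

Under (P), the first sum in (18) is $O(l_1^{1-a})=O(r_n)$. The second term in braces in (19) contributes $O(n^{-1/2}\sum_{L\le l_1}L^{(3-a)/2})$. This is $O(n^{-(a-1)/(a+1)})$ if $a<3$ and $O(n^{-1/2}\log n)$ otherwise, so it is $O(r_n)$. For $L\le l_0$, the first term in braces contributes $O(\sqrt{l_0/n})=O(r_n)$.

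Scales $l_0<L\le l_1$ occur only if $a>2$. In that case Lemma 10 gives $E|S_L|^4\le CL^2$, and so

$$E|\psi_L(S_L)|^2\le CL^2/M_L^2=Cl_0^2/L.$$

These scales also contribute $O(\sqrt{l_0/n})$ to (19). Finally, $l_0\ge n^{1/(2a)}$, so the second sum in (18) is at most $Cl_0^{-1}\sum_{L>l_0}L^{3/2-a}\le Cl_0^{1/2-a}\le Cr_n$. □
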